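# A Simple Proof of the $O(nm\log(n^2/m))$ Bound for the Maximum-Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Tarjan showed that a maximum flow in a directed network with $n$ vertices, $m\ge n-1$ edges, and real capacities can be found deterministically in $O(nm\log(n^2/m))$ time, counting each arithmetic operation as one step. Their proof uses the dynamic trees of Sleator and Tarjan, a limit on tree sizes, and a charging argument for pushes between trees. A self-contained proof that needs none of these is given. Flow is sent along several levels of shortcuts, each shortcut spanning at most four on the level below. Shortcuts are built on demand and discarded on a fixed schedule, and nothing is ever rebalanced. Their total cost is determined by a one-line recurrence.

Categories and Subject Descriptors: F.2.2 **[Analysis of Algorithms and Problem Complexity]**; E.1 **[Data Structures]**

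General Terms: Algorithms, Theory

Additional Key Words and Phrases: Maximum flow, periodic rebuilding, push-relabel method

## 1. *Introduction*

The maximum-flow problem asks how much can be shipped from a source to a sink through a directed graph whose edges have limited capacities. We consider algorithms whose running time depends only on the number $n$ of vertices and the number $m$ of edges. Table I lists those most relevant here.

TABLE I. SOME TIME BOUNDS THAT DO NOT DEPEND ON THE CAPACITIES

| Date | Authors | Running time | Main tools |
|---|---|---|---|
| 1974 | Karzanov [13] | $O(n^3)$ | Preflows |
| 1980 | Galil [9] | $O(n^{5/3}m^{2/3})$ | Shortcuts in a forest |
| 1980 | Galil and Naamad [10] | $O(nm\log^2 n)$ | Paths in balanced trees |
| 1983 | Sleator and Tarjan [17] | $O(nm\log n)$ | Dynamic trees |
| 1988 | Goldberg and Tarjan [11] | $O(nm\log(n^2/m))$ | Push-relabel, dynamic trees of limited size |
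| 2013 | Hochbaum and Orlin [12] | $O(nm\log(n^2/m))$ | Pseudoflows, dynamic trees |
| 2013 | Orlin [15], combined with [14] | $O(nm)$ | Scaling, compaction, dynamic trees |
| 2019 | Orlin and Gong [16] | $O\!\left(\frac{nm\log n}{\log\log n+\log(m/n)}\right)$ | Scaling, contraction, flow-return forest |
| 2027 | This paper | $O(nm\log(n^2/m))$ | Push-relabel, periodically discarded shortcuts |

The proof of Goldberg and Tarjan [11, Theorem 5.3] has three components. The first is the elementary analysis of the push-relabel method. The second is the dynamic tree data structure [17, 18], which rests on biased or self-adjusting search trees and has to be extended to report tree sizes. The third limits trees to $n^2/m$ vertices and charges the resulting pushes between trees to links, cuts, and large trees.

Later algorithms that meet or beat the bound also need substantial machinery. Hochbaum and Orlin [12] retain dynamic trees. Orlin [15] and Dadush et al. [5] combine incremental transitive closure with calls to other fast flow algorithms. Orlin and Gong [16] avoid dynamic trees, but they use excess scaling, contraction of cycles, negative excesses, and a special forest that repays those excesses.

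We keep the first component of [11] and replace the other two. Our algorithm works in $O(n^2)$ rounds, each of which sweeps excess toward the roots of a forest. The forest changes $O(nm)$ times in all. To speed up the sweeps we maintain $O(\log(n^2/m))$ levels of shortcuts. Apart from a constant number of vertices per update, each level keeps a quarter of the vertices it visits on the level below, and it is discarded twice as often as that level. The work $W_j$ on level $j$ therefore satisfies

$$W_{j+1}\le W_j/2+O(nm),$$

and the bound follows. The shortcuts form a special-purpose dynamic forest structure, but they require no search trees, rotations, tree sizes, heavy paths, or potential function. Everything we use is proved below.

Section 2 states the algorithm, and Section 3 shows that it is correct and counts its operations. Section 4 gives a direct implementation. Section 5 adds the shortcuts and proves the main result, Theorem 5.4. Section 6 offers some remarks.

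Many of the ingredients are borrowed. The arguments of Sections 3 and 4 are adapted from [11]. Preflows and pushing in topological order are due to Karzanov [13]; see also [19]. Shortcutting unbranched paths and postponing flow updates go back to [9, 10, 17]. Multilevel representations of trees appear in [8], and exposing vertices before operating on them appears in [2, 17]. Rebuilding at geometrically spaced intervals is the method of Bentley and Saxe [3]; related recursions on shrinking graphs are used offline by Eppstein [6] and online by Chen et al. [4]. What we believe to be new is the combination in Section 5 and its short analysis.

## 2. *A Maximum-Flow Algorithm with Sweeps*

The input is a directed graph on a set $V$ of $n$ vertices, with a source $s$, a sink $t\ne s$, and $m\ge n-1$ edges of finite nonnegative real capacity $c(v,w)$. There are no loops or multiple edges. We add any missing reverse edges with capacity zero, which gives at most $2m$ edges. Adding, subtracting, or comparing two reals takes unit time. In time bounds, $\log x$ means $\max(1,\log_2x)$.

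A *preflow* is a real function $f$ on the edges such that $f(v,w)=-f(w,v)$, $f(v,w)\le c(v,w)$, and the *excess* $e(v)=\sum_u f(u,v)$ is nonnegative for every $v\ne s$. A vertex $v\notin\{s,t\}$ is *active* if $e(v)>0$. A preflow without active vertices is a *flow*, and its *value* is $e(t)$. We seek a flow of maximum value.

The *residual capacity* of an edge is $r(v,w)=c(v,w)-f(v,w)$. The edge is *residual* if $r(v,w)>0$ and *saturated* otherwise. Each vertex has an integer *label* $d(v)$. An edge $(v,w)$ is *admissible* if it is residual and $d(v)>d(w)$. Each vertex also has a fixed list of its outgoing edges and a pointer into that list.

The algorithm maintains a set $F$ of edges that form a rooted forest on $V$, with edges directed from child to parent. To *link* an edge is to add it to $F$, and to *cut* it is to remove it. Figure 1 defines the operations and Figure 2 the algorithm.

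```
Push(v, w).
  δ ← min(e(v), r(v, w));
  add δ to f(v, w) and e(w); subtract δ from f(w, v) and e(v).

Sweep.
  for each edge (v, w) of F, taken after all edges of F entering v, do begin
    push(v, w);
    if e(v) > 0 then mark (v, w);
  end;
  cut and unmark all marked edges.

Discharge(v).   ⟨⟨v is an active root⟩⟩
  repeat the following step:
    if the pointer of v is past the end of its list then begin
      cut all edges of F entering v;
      d(v) ← d(v) + 1;   ⟨⟨relabel v⟩⟩
      reset the pointer to the start of the list; return;
    end;
    let (v, w) be the edge at the pointer;
    if (v, w) is admissible then push(v, w);
    if e(v) = 0 then begin link (v, w); return; end;
    advance the pointer.
```

FIG. 1. Pushing, sweeping, and discharging.

```
f(s, v) ← c(s, v) and f(v, s) ← −c(s, v) for each edge (s, v);
f ← 0 on all other edges;
d(s) ← n; d(v) ← 0 for v ≠ s;
F ← ∅; put each pointer at the start of its list;
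while some vertex is active do begin   ⟨⟨one round⟩⟩
  sweep;
  A ← the set of vertices now active;
  for each v in A do discharge(v);
end;
return f.
```

FIG. 2. The main loop.

Pushes keep $f$ a preflow. After a sweep every active vertex is a root, since a nonroot that retains excess loses the edge to its parent. A vertex of $A$ remains an active root until its own discharge. The vertices $s$ and $t$ are never discharged, so they remain roots and keep their labels.

An edge $(v,w)$ is linked only after an admissible push along it, and neither of its ends is relabeled while it is in $F$. Thus $d(v)>d(w)$ for every edge $(v,w)$ of $F$. Since only roots acquire parents, $F$ is indeed a forest. Moreover, *every push goes from a higher label to a lower one*.

## 3. *Correctness and Termination*

We begin with two invariants, from which correctness follows.

LEMMA 3.1. *An inadmissible edge $(v,w)$ remains inadmissible until $v$ is relabeled.*

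PROOF. Labels never decrease, so once $d(v)\le d(w)$ holds, it persists until $v$ is relabeled. If $(v,w)$ is saturated, it can become residual only through a push from $w$ to $v$, and at that moment $d(v)<d(w)$. □

LEMMA 3.2. *Every residual edge $(v,w)$ satisfies $d(v)\le d(w)+1$.*

PROOF. This holds initially, because the edges leaving $s$ are saturated. An edge made residual by a push leads from a lower label to a higher one. The pointer of $v$ advances only past inadmissible edges, since a push that leaves excess at $v$ saturates its edge. Hence, by Lemma 3.1, just before $v$ is relabeled every residual edge $(v,w)$ has $d(v)\le d(w)$. Raising $d(v)$ by one preserves the claim. □

THEOREM 3.3. *If the algorithm halts, it returns a maximum flow.*

PROOF. At the end $f$ is a flow. Let $S$ be the set of vertices reachable from $s$ along residual edges. A simple residual path from $s$ to $t$ would give $n=d(s)\le d(t)+n-1=n-1$, so $t\notin S$. The value of any flow is the net amount it sends out of $S$, and $f$ saturates every edge leaving $S$. □

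We turn to counting operations.

LEMMA 3.4. *No label exceeds $2n-1$. Hence there are fewer than $2n^2$ relabelings.*

PROOF. A vertex $v$ is active just after it is relabeled. Let $S$ be the set of vertices then reachable from $v$ along residual edges. Every edge $(w,u)$ leaving $S$ is saturated, so $f(u,w)\le0$. By antisymmetry,

$$\sum_{w\in S}e(w)=\sum_{u\notin S,\;w\in S}f(u,w)\le0.$$

Since $e(v)>0$ and only $s$ can have negative excess, $s\in S$. Lemma 3.2 now gives $d(v)\le d(s)+n-1$. □

LEMMA 3.5. *There are $O(nm)$ links, cuts, and steps of discharges.*

PROOF. An edge cut by a sweep is saturated. An edge $(v,w)$ cut because $w$ is being relabeled has had $d(v)=d(w)+1$ since it was linked, by Lemma 3.2, and has $d(v)=d(w)$ afterward. In both cases the edge is left inadmissible. By Lemma 3.1, an edge $(v,w)$ is therefore linked at most once for each value of $d(v)$. This gives at most $4nm$ links, and no more cuts than that.

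The pointer of $v$ also passes $(v,w)$ at most once for each value of $d(v)$, so there are at most $4nm$ advances. Every step ends with a relabeling, a link, or an advance. □

LEMMA 3.6. *There are at most $4n^2$ rounds. The number of vertices active at the start of a round, summed over all rounds, is $O(nm)$.*

PROOF. A vertex that is active at the end of a round was either relabeled or given flow by a discharge in that round. The second claim thus follows from Lemma 3.5.

Let $D$ be the largest label of an active vertex at the start of a round. Flow moves only to lower labels, and a relabeled vertex does not push again in the same round. Hence every nonzero push in the round starts at a label at most $D$ and ends at a label below $D$. It follows that a round with relabelings raises $D$ by at most one, whereas a round without them lowers $D$ or is the last. There are fewer than $2n^2$ rounds of the first kind. Since $D$ starts at zero and is never negative, there are at most $2n^2$ of the second kind. □

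## 4. *A Direct Implementation*

We keep the active vertices in a doubly linked list and record the parent of each vertex in $F$.

THEOREM 4.1. *Apart from sweeps, links, and cuts, the algorithm takes $O(nm)$ time.*

PROOF. When $v$ is relabeled, one scan of its neighbors finds its children. These scans take $O(nm)$ time by Lemma 3.4. The remaining work, after initialization, is constant per round and per step of a discharge. Apply Lemmas 3.5 and 3.6. □

Performing each sweep edge by edge takes $O(n)$ time, for a total of $O(n^3)$. Only the sweeps need to be made faster.

## 5. *Use of Shortcuts*

Let $h=1+\lceil\log_2(n^2/m)\rceil$. We maintain nested sets, called *levels*,

$$V=V_0\supseteq V_1\supseteq\cdots\supseteq V_h,$$

of which all but $V_0$ are initially empty. A vertex is *$j$-covered* if it has a descendant in $V_j$; descendants are taken in $F$ and include the vertex itself. For a nonroot $v\in V_j$, the *$j$-arc* leaving $v$ is the path in $F$ from $v$ to its nearest proper ancestor in $V_j$. The $0$-arcs are the edges of $F$, and the other arcs are the shortcuts. Arcs on different levels count as different objects even when they are the same path.

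We maintain two structural invariants for each $j\ge1$:

**(A)** $V_j$ contains every $j$-covered root and every vertex with two or more $j$-covered children.

**(B)** Every $j$-arc consists of at most four $(j-1)$-arcs.

By (A), the $j$-arcs are well defined, and an interior vertex of a $j$-arc has exactly one $j$-covered child. So the $j$-arcs meet only at their ends, and they partition the edges of $F$ whose tails are $j$-covered. We call the $(j-1)$-arcs in a $j$-arc its *parts*, and we call it their *owner*.

Each arc has a record giving its ends, its parts in order, and its owner, if any. Each level is kept as a list. A table indexed by vertex and level gives membership in $V_j$ and the outgoing $j$-arc. A vertex of $V_{j-1}$ is $j$-covered exactly when it lies in $V_j$ or has an outgoing $(j-1)$-arc with an owner. This can be tested in constant time.

The flow on an edge of $F$, and hence on its reverse, is stored implicitly. Each arc $a$ holds two numbers, $g(a)$ and $\rho(a)$, subject to a third invariant:

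**(C)** The flow on an edge of $F$ is the sum of $g(a)$ over the arcs $a$, on all levels, that contain it. Furthermore,

$$\rho(a)=\begin{cases}c(a)-g(a)&\text{if $a$ is a $0$-arc},\\ \min\{\rho(b): b\text{ is a part of }a\}-g(a)&\text{otherwise.}\end{cases}$$

By induction on the level, if all higher arcs containing $a$ have $g=0$, then $\rho(a)$ is the least residual capacity of an edge of $a$.

Excesses and all other flows are stored explicitly. A discharge of $v$ needs $f(v,w)$ only when $d(v)>d(w)$. As $v$ is a root, neither $(v,w)$ nor $(w,v)$ is then in $F$. Theorem 4.1 is therefore unaffected.

To *flush* a shortcut $a$, we add $g(a)$ to $g(b)$ and subtract it from $\rho(b)$ for each part $b$, and then set $g(a)=0$. This takes constant time and preserves (C). To *clear* level $j$ when all higher levels are empty, we flush and discard the $j$-arcs and set $V_j=\emptyset$. This preserves all three invariants. The schedule for clearing is as follows:

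> At the end of round $i$, for $j=h,h-1,\ldots,1$, clear level $j$ if $2^{h-j}$ divides $i$ or if the round is the last.

Thus level $h$ is cleared after every round, and the final flow can be read from level $0$. Vertices enter the levels only through the operation in Figure 3.

```
Expose(v).
  for j ← 1 to h do begin   ⟨⟨stage j⟩⟩
    walk along (j−1)-arcs through vertices v = v_0, v_1, ..., v_l = x,
      stopping at the first vertex x that is j-covered or a root;
    add x and v_0, v_4, v_8, ... to V_j, if not already present;
    create the j-arcs between v and x, each with g = 0;
    if x was interior to a j-arc then
      split that arc at x, both pieces inheriting its g and its owner;
    compute ρ for the created arcs and the pieces, using (C);
  end.
```

FIG. 3. Exposing a vertex. The walk may have length $l=0$.

LEMMA 5.1. *Exposing $v$ puts $v$ in every level and preserves the invariants. A stage whose walk has length $l$ takes $O(l+1)$ time and adds at most $l/4+2$ vertices to its level.*

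PROOF. At the start of stage $j$ we have $v\in V_{j-1}$. The arcs walked have no owners, so no vertex before $x$ on the path in $F$ from $v$ is $j$-covered. The stage newly covers only vertices of this path. Thus only $x$ can become a covered root or acquire a second covered child, and adding $x$ to $V_j$ preserves (A).

The created arcs have $g=0$ and no owner. The two pieces of a split arc keep its $g$, and the smaller of their $\rho$-values is its old $\rho$-value. Hence (C) is preserved.

The created arcs have at most four parts, and each piece of a split arc has fewer parts than the whole. So (B) can fail only at the owner of the split arc, which may now have five parts. If there is such an owner, then $x$ is interior to it and is the first $(j+1)$-covered vertex on the path from $v$. Stage $j+1$ therefore also stops at $x$, and it splits the owner into pieces of at most four parts each. Arcs on level $h$ have no owners, so (B) holds at the end.

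Since no arc ever has more than five parts, the stated bounds can be read from Figure 3. □

To link or cut an edge $(v,w)$, we first expose $v$ and $w$. For a link, we then create the one-edge arc $(v,w)$ on every level, with $g=f(v,w)$ on level $0$, $g=0$ above, and $\rho=r(v,w)$ throughout. For a cut, the edge is now an arc by itself on every level; we sum the $g$-values of these arcs to recover $f(v,w)$, and we discard them. Beyond the two exposures, either operation takes $O(h)$ time.

Because $v$ and $w$ lie in every level, adding or removing the edge changes no other arc. It also leaves the covered sets unchanged: only ancestors of $w$ gain or lose descendants, and they are covered by $w$. The invariants are thus preserved. In particular, *a $j$-covered vertex stays $j$-covered until level $j$ is cleared*.

Figure 4 shows how to sweep using the shortcuts.

```
Sweep.
  expose every active vertex;
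  for each h-arc a, taken after all h-arcs entering its tail, do send(a);
  cut and unmark all marked edges.

Send(a).   ⟨⟨a leads from v to w⟩⟩
  if a is a 0-arc or e(v) ≤ ρ(a) then begin
    δ ← min(e(v), ρ(a));
    add δ to g(a) and e(w); subtract δ from ρ(a) and e(v);
    if e(v) > 0 then mark a;   ⟨⟨possible only for a 0-arc⟩⟩
  end
  else begin
    flush a;
    for each part b of a, in order from v to w, do send(b);
    recompute ρ(a), using (C);
  end.
```

FIG. 4. Sweeping with shortcuts.

LEMMA 5.2. *Figure 4 implements the sweep of Figure 1 and preserves the invariants. Apart from exposures and cuts, it takes $O(p+hk)$ time, where $p$ is the size of $V_h$ after the active vertices are exposed and $k$ is the number of edges marked.*

PROOF. If an edge of $F$ lies on no $h$-arc, its tail has no active descendant. Figure 1 may treat all such edges first, and it neither moves flow along them nor marks them. It thus suffices to show that *send*$(a)$ has the effect of treating the edges of $a$ in order.

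When *send*$(a)$ is called, all higher arcs containing $a$ have been flushed, so $\rho(a)$ is the least residual capacity on $a$. The interior vertices of $a$ have zero excess: they are nonroots outside $V_h$, and no flow has yet been sent to them in this sweep. If $a$ is a $0$-arc, the call is an ordinary push and marking test. If $e(v)\le\rho(a)$, successive pushes would carry all of $e(v)$ to $w$ and mark nothing, which is what the call does. Otherwise the claim follows by induction on the level. The recomputations of $\rho$ restore (C).

The $h$-arcs form a forest on $p$ vertices and can be ordered in $O(p)$ time. A call recurses only if $e(v)>\rho(a)$. In that case some of the excess fails to reach $w$, so an edge of $a$ gets marked. Each edge lies in at most $h$ shortcuts. Hence at most $hk$ calls recurse, and there are at most $p+4hk$ calls altogether. □

It remains to bound the cost of the exposures. Over the whole execution, let $W_j$ be the total length of the walks made in stage $j$, and let $N_j$ be the number of insertions into $V_j$.

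LEMMA 5.3. *$W_j$ and $N_j$ are $O(nm)$, uniformly for $1\le j\le h$.*

PROOF. There are two exposures per link or cut, and one per vertex active at the start of a round. Their number $X$ is $O(nm)$ by Lemmas 3.5 and 3.6. By Lemma 5.1,

$$N_j\le W_j/4+2X.\tag{1}$$

The clearings of level $j$ divide the execution into *periods* of that level. Each arc walked in stage $j$ starts at a vertex of $V_{j-1}$ that is not $j$-covered and then becomes so. This happens to a given vertex at most once per period of level $j$.

Level $1$ has at most $\lceil 4n^2/2^{h-1}\rceil\le4m$ periods, so $W_1\le4nm$. For $1\le j<h$, a vertex inserted into $V_j$ stays there during at most two periods of level $j+1$. Therefore

$$W_{j+1}\le2N_j\le W_j/2+4X.$$

Induction gives $W_j\le4nm+8X$ for all $j$, and (1) then bounds $N_j$. □

THEOREM 5.4. *A maximum flow in a directed network with $n$ vertices, $m\ge n-1$ edges, and nonnegative real capacities can be computed deterministically in $O(nm\log(n^2/m))$ time, with unit cost for addition, subtraction, and comparison.*

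PROOF. The algorithm halts by Lemma 3.6 and is correct by Theorem 3.3. By Lemma 5.1, the exposures take $O(hX+\sum_jW_j)$ time. Setting up and clearing the levels take $O(hn^2+\sum_jN_j)$ time. The $O(nm)$ links and cuts take a further $O(h)$ time each. Level $h$ is cleared after every round and every marked edge is cut, so by Lemma 5.2 the rest of the sweeps takes $O(N_h+hnm)$ time. Theorem 4.1 accounts for everything else. By Lemma 5.3 the total is $O(hnm)=O(nm\log(n^2/m))$. □

## 6. *Remarks*

The ratio $n^2/m$ has a direct meaning in this proof. If $nm$ updates are spread over $n^2$ rounds, then $n^2/m$ rounds contain $n$ updates on average, which is enough to pay for rebuilding all the shortcuts. The levels interpolate by factors of two between that interval and a single round. The same logarithm appears on putting $k=m/n$ in the expected bound $O(k\log(1+n/k))$ of Acar et al. [1] for a batch of $k$ updates to a bounded-degree forest.

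Our implementation uses $O(m+n\log(n^2/m))$ words of storage. This is $O(m)$ when $m=\Omega(n\log n)$, but on sparser graphs it exceeds the linear space of a dynamic tree implementation. We have made no experiments, and we have not considered the parallel and distributed algorithms of [11].
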